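\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dpar}{d_{\mathrm{par}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{The Overlap Threshold for Parameter Estimation\\ of High-Dimensional Gaussian Mixtures}
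\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the components of a Gaussian mixture may overlap before they cease to be recoverable from polynomially many samples. The overlap of two distributions is one minus their total variation distance. For mixtures of $k$ Gaussians in $\R^n$ with arbitrary weights and covariances, we show that the critical pairwise overlap is $k^{-1+o(1)}$.

If all overlaps are at most $\beta_0/k$, for an absolute constant $\beta_0$, then the total variation distance between two mixtures is within a {\em constant factor} of the distance between their lists of components. The factor does not depend on $k$, $n$, the weights or the condition numbers. Hence $\wt O(kn^2/\eps^2)$ samples recover the components to any accuracy $\eps$. If overlaps of $k^{-1+\gamma}$ are allowed, then $\exp(k^{\Omega(\gamma^2)})$ samples are necessary, already in dimension $O(1/\gamma)$.

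The upper bound comes from restricting the mixtures to random ellipses, and this method has two further consequences. First, {\em every} Gaussian mixture can be clustered from polynomially many unlabeled samples with error within a constant factor of its Bayes error, plus $\eps$. Second, for mixtures with polynomially small overlaps, parameter estimation reduces in polynomial time to {\em improper} density estimation.
\end{abstract}

\section{Introduction}

\subsection{Background and Overview}

A $k$-GMM is a mixture $p=\sum_i w_iN(\mu_i,\Sigma_i)$ of at most $k$ Gaussians on $\R^n$. Its density can always be learned to total variation error $\eps$ from $\wt O(kn^2/\eps^2)$ samples~\cite{ABHLMP20}. Learning its components can take exponentially many samples in $k$, even when $n=1$~\cite{MV10,HP15}. This paper concerns the boundary between these two behaviors.

\paragraph{Nearly Non-Overlapping Mixtures.}
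In the classical hard instances, neighboring components almost coincide. Diakonikolas, Kane and Stewart~\cite{DKS17} therefore considered mixtures in which the overlap $1-\dtv(N_i,N_j)$ of every two components is small. They proved that Statistical Query algorithms need complexity $n^{\Omega(k)}$ on such mixtures. To show that this obstacle is purely computational, they also proved an identifiability theorem~\cite[Theorem B.1]{DKS17}. It states that if two $k$-GMMs are within distance $(\delta/k)^C$, and the weighted components of each have pairwise overlaps below $(\delta/k)^C$, then their components agree to within $\delta$. Here $C$ is a large unspecified constant.

As far as we know, this remains the best result for general covariances whose dependence on $k$ is polynomial. It does not say how small the overlap really has to be. Its hypothesis also tightens as $\delta\to0$, so for a fixed mixture it gives only a fixed accuracy. For spherical components, Regev and Vijayaraghavan~\cite{RV17} showed that a separation of $\Omega(\sqrt{\log k})$ between the means suffices for polynomial sample complexity, and that $o(\sqrt{\log k})$ does not. In terms of overlap, their upper bound applies at $k^{-C}$ and their lower bound at $k^{-o(1)}$. These results leave open, for instance, whether overlap $k^{-0.01}$ always suffices.

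\begin{question}\label{q:threshold}
For which exponents $a$ can the components of a $k$-GMM with pairwise overlaps at most $k^{-a}$ be learned from $\poly(n,k)$ samples?
\end{question}

\paragraph{Clustering Without Labels.}
A more operational measure of overlap is the {\em Bayes error}. It is the probability that someone who knows all the parameters, and guesses optimally, attributes a sample to the wrong component. No clustering algorithm can do better than this.

\begin{question}\label{q:bayes}
If a Gaussian mixture can be clustered accurately when its parameters are known, can it be clustered with comparable accuracy from polynomially many unlabeled samples?
\end{question}

\paragraph{Density Estimation versus Parameter Estimation.}
Question 1.1 of~\cite{DKS17} asks for efficient algorithms for two tasks: density estimation of general GMMs, and parameter estimation of nearly non-overlapping ones. Their identifiability theorem links the two when the density estimate is itself a nearly non-overlapping $k$-GMM. A general density estimate is only a program that evaluates a function, and it need not display any components.

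\begin{question}\label{q:improper}
Can the components be extracted in polynomial time from an arbitrary accurate density estimate?
\end{question}

\subsection{Our Results}

We measure parameter error by the distance $\dpar$, which is half the total $L_1$ distance between the weighted components under the best matching (Definition~\ref{def:dpar}). It equals the total variation distance between {\em labeled} samples from the two mixtures, after the best renaming of labels. In particular $\dtv\le\dpar$.

\paragraph{Stability Below the Threshold.}
Call a mixture {\em $\beta$-separable} if its components can be assigned disjoint regions of $\R^n$ so that each puts probability at least $1-\beta$ on its own region. Pairwise overlaps of at most $\beta/k$ imply $\beta$-separability. We prove (see Theorem~\ref{thm:lipschitz} and Corollary~\ref{cor:samples}):

\begin{theorem}[Stability of Separable Mixtures]\label{thm:intro-upper}
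There are absolute constants $\beta_0,C>0$ such that any two $\beta_0$-separable Gaussian mixtures $p,q$ satisfy
$$\dtv(p,q)\le\dpar(p,q)\le C\,\dtv(p,q).$$
Consequently, a $k$-GMM with pairwise overlaps at most $\beta_0/k$ can be learned to parameter error $\eps$ from $\wt O(kn^2/\eps^2)$ samples, for every $\eps>0$.
\end{theorem}

Nothing in the inequality depends on the number of components, the dimension, the weights or the covariances. The sample bound is optimal up to logarithmic factors, because the lower bound of~\cite{ABHLMP20} for density estimation uses far-apart components. The estimator is also robust: if the samples come from a density at distance $\alpha$ from the mixture, the error grows by $O(\alpha)$.

\paragraph{An Exponential Lower Bound Above the Threshold.}
The bound $\beta_0/k$ comes from a union bound over the other components, which might seem wasteful. In fact the exponent cannot be improved (see Theorem~\ref{thm:lower}):

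\begin{theorem}[Sample Complexity Lower Bound]\label{thm:intro-lower}
For every $0<\gamma\le1/2$ and all large $k$, there is a $k$-GMM in dimension $O(1/\gamma)$ whose pairwise overlaps are at most $k^{-1+\gamma}$ and whose total variation distance from the single Gaussian $N(0,I)$ is at most $\exp(-k^{\Omega(\gamma^2)})$. Hence parameter estimation at overlap $k^{-1+\gamma}$ requires $\exp(k^{\Omega(\gamma^2)})$ samples.
\end{theorem}

Together the two theorems answer Question~\ref{q:threshold}. The sample complexity is nearly linear in $k$ for every $a>1$, and at least exponential in a power of $k$ for every $a<1$. It is already super-polynomial at overlap $2^{O(\sqrt{\log k\log\log k})}/k$. Moreover, the constant-factor inequality of Theorem~\ref{thm:intro-upper} fails at every overlap $\omega(1/k)$ (Remark~\ref{rem:pancakes}).

\paragraph{Clustering Arbitrary Mixtures.}
Theorem~\ref{thm:intro-upper} is deduced from an inequality that has no hypotheses. Write $\err(p)$ for the Bayes error. We answer Question~\ref{q:bayes} as follows (see Theorem~\ref{thm:general} and Corollary~\ref{cor:samples}):

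\begin{theorem}[Clustering Within a Constant Factor of the Bayes Error]\label{thm:intro-bayes}
Any two Gaussian mixtures satisfy
$$\dpar(p,q)=O\big(\dtv(p,q)+\err(p)+\err(q)\big).$$
Consequently, $\wt O(kn^2/\eps^2)$ unlabeled samples from any $k$-GMM $p$ suffice to find a classifier whose error, up to renaming the labels, is $O(\err(p))+\eps$.
\end{theorem}

No such statement holds for mixtures of general log-concave densities. The uniform distribution on $[0,2]$ is a mixture of uniform distributions on intervals in many different ways, all with Bayes error zero.

\paragraph{An Efficient Reduction.}
The estimators above are not efficient, and the lower bound of~\cite{DKS17} indicates that they cannot be. Our last result shows that, for nearly non-overlapping mixtures, all of the computational difficulty lies in density estimation (see Theorem~\ref{thm:reduction}):

\begin{theorem}[From Improper Density Estimation to Parameter Estimation]\label{thm:intro-reduction}
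There is an absolute constant $C$ for which the following holds. Suppose we can sample from a $k$-GMM $p$ and evaluate a probability density $\wh p$ with $\dtv(p,\wh p)+\err(p)\le(\delta/k)^C$. Then we can learn $p$ to parameter error $\delta$ in time $\poly(n,k,1/\delta)$.
\end{theorem}

The function $\wh p$ may be arbitrarily irregular, and the accuracy required of it is independent of the dimension and of the condition numbers.

\subsection{Our Approach and Techniques}

\paragraph{Restriction to Random Ellipses.}
Suppose that $p=\sum_iG_i$ and $q=\sum_jH_j$ are close and have small Bayes errors, where $G_i,H_j$ are weighted Gaussians. At a typical point of $G_i$, one ratio $H_j/G_i$ is near $1$ and all the others are near $0$. We must show that the same $j$ occurs at most such points. The difficulty is that each $H_j$ might account for only a tiny part of $G_i$, and estimates for individual pairs $(i,j)$ lose factors of $k$ when they are summed.

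Instead we move along a random ellipse, every point of which is a sample from the $i$-th component. On this ellipse each $\ln(H_j/G_i)$ is a trigonometric polynomial of degree two. If such a polynomial starts near $0$ and later becomes large, then it takes intermediate values on a constant fraction of the arc in between. Intermediate values occur only at atypical points. A covering argument now gives a dichotomy (Lemma~\ref{lem:circle}): either one index $j$ serves the entire ellipse, or a constant fraction of the ellipse is atypical. Neither the number of polynomials nor their scales enter the argument.

\paragraph{Removing the Bayes Error.}
To pass from Theorem~\ref{thm:intro-bayes} to Theorem~\ref{thm:intro-upper}, we pair up the components that have nearly the same shape. The difference of such a pair, however small, is concentrated on the region of that pair. Thus different pairs cannot cancel one another. We then apply Theorem~\ref{thm:intro-bayes} to the unpaired components alone. Their Bayes error is a small fraction of their own mass, so it can be absorbed.

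\paragraph{The Hard Instance.}
Multiply $N(0,I)$ by a periodic function that is concentrated near a lattice of parallel flats of codimension $s$. The result is a mixture of well-separated Gaussians that are thin in $s$ directions. If their thickness is $1/\Lambda$ and their spacing is slightly larger, there are roughly $\Lambda^s$ of them. Two such Gaussians with nearly transversal orientations have overlap roughly $\Lambda^{-s}$.

We superimpose many such families, with different orientations but a {\em common period}. The sum is extremely close to $N(0,I)$ once its low Fourier coefficients on one period cancel. The number of these coefficients does not depend on $\Lambda$, so neither does the number of families needed to cancel them. Taking $\Lambda$ and $s$ large makes the overlap nearly the reciprocal of the number of components.

\paragraph{A Three-Point Test.}
The joint density of three samples from one Gaussian is invariant when the triple is rotated about the axis $(1,1,1)$. We declare that three points come from one component if $\wh p(x_1)\wh p(x_2)\wh p(x_3)$ stays nearly constant under this rotation. The same dichotomy shows that the test is rarely wrong.

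\subsection{Related Work}

The closest earlier results are~\cite[Appendix B]{DKS17} and~\cite{RV17}, discussed above. For spherical mixtures with separation $\Omega(\sqrt{\log k})$, Kwon and Caramanis~\cite{KC20} obtained nearly optimal sample complexity. Romanov, Bendory and Ordentlich~\cite{RBO22} studied equal-weight spherical mixtures with random centers. They showed that, asymptotically, labels do not help in the regime where the labels can be decoded. Theorem~\ref{thm:intro-upper} is a worst-case statement in the same spirit.

For general covariances, the clustering algorithms of~\cite{BK20,DHKK20} require the overlaps to decay rapidly with $k$. Robust identifiability also holds without any separation~\cite{LM21,BDJKKV22}, with exponents that necessarily deteriorate with $k$. See~\cite{NLRH26} for the dependence of such bounds on the distances between the means. The exponential lower bounds of~\cite{MV10,ABGRV14,HP15} use components with large overlap.

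Several of our tools are borrowed. Rotating between two independent Gaussians is the method of Maurey and Pisier~\cite{Pis86}. Kane~\cite{Kan11} combined it with the structure of trigonometric polynomials to bound Gaussian noise sensitivity. Each periodic family in our hard instance is a higher-codimension version of the ``parallel pancakes'' of~\cite{DKS17}, of the kind that appears in~\cite{BRST21}. Cancelling finitely many coefficients by a convex combination of random samples follows~\cite{HLO23}. The three-point test is related to the classical characterization of Gaussians by rotations~\cite{Kac39}.

\subsection{Discussion and Future Directions}

Our results determine the critical exponent. They leave open the sample complexity for overlaps between $\beta_0/k$ and $2^{O(\sqrt{\log k\log\log k})}/k$. We have not optimized constants, and our value of $\beta_0$ is very small. It would be interesting to know the best value. Finally, Theorem~\ref{thm:intro-reduction} needs a polynomially small Bayes error, whereas Theorem~\ref{thm:intro-upper} tolerates a constant one. We do not know an efficient reduction for all $\beta_0$-separable mixtures.

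\subsection{Organization}

Section~\ref{sec:prelims} contains the definitions and the known results that we use. Section~\ref{sec:general} proves the inequality for arbitrary mixtures. Section~\ref{sec:separable} treats separable mixtures and derives the sample bounds. Section~\ref{sec:lower} constructs the hard instance, and Section~\ref{sec:reduction} gives the efficient reduction.

\section{Definitions and Preliminaries}\label{sec:prelims}

\subsection{Notation and Basic Definitions}

We identify distributions with their densities, and all covariance matrices are positive definite. A {\em weighted Gaussian} is a function $G=wN$, where $w>0$ and $N$ is a Gaussian density. A {\em Gaussian sum} $p=\sum_iG_i$ is a finite, possibly empty, list of weighted Gaussians $G_i=w_iN_i$, and $p$ also denotes their sum. It is a {\em mixture} if $\|p\|_1=1$. For nonnegative integrable $f,g$ we write
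$$\dtv(f,g)=\tfrac12\|f-g\|_1,\qquad V(f,g)=\int\min(f,g).$$
The {\em pairwise overlaps} of $p$ are the numbers $V(N_i,N_j)=1-\dtv(N_i,N_j)$ for $i\ne j$.

\begin{definition}[Parameter Distance]\label{def:dpar}
For Gaussian sums $p=\sum_iG_i$ and $q=\sum_jH_j$, pad the lists with zero functions to a common length, and let
$$\dpar(p,q)=\tfrac12\min_\pi\sum_i\|G_i-H_{\pi(i)}\|_1,$$
where $\pi$ ranges over permutations.
\end{definition}

This distance satisfies the triangle inequality. Since $\|G-H\|_1=\|G\|_1+\|H\|_1-2V(G,H)$, we have
\begin{equation}\label{eq:matching}
2\dpar(p,q)=\|p\|_1+\|q\|_1-2\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}V(G_i,H_j),
\end{equation}
where $\mathcal M$ ranges over partial matchings. It controls both the weights and the shapes, because any probability densities $N,N'$ satisfy
\begin{equation}\label{eq:shape}
\|wN-w'N'\|_1\ge\max(w,w')\,\dtv(N,N').
\end{equation}
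Indeed, if $w\ge w'$ then $(wN-w'N')_+\ge w(N-N')_+$.

\begin{definition}[Bayes Error and Separability]
The {\em Bayes error} of $p=\sum_iG_i$ is $\err(p)=\int(p-\max_iG_i)$. We call $p$ {\em $\beta$-separable} if there are disjoint measurable sets $S_i$ with $N_i(S_i)\ge1-\beta$ for all $i$.
\end{definition}

A $\beta$-separable sum has $\err(p)\le\beta\|p\|_1$. A $k$-GMM with pairwise overlaps at most $\beta/k$ is $\beta$-separable. To see this, let $S_i$ be the set where $N_i$ is the largest of the unweighted densities; then $N_i(S_i^c)\le\sum_{j\ne i}V(N_i,N_j)$. Here and below, ties are broken by a fixed order.

We write $\T=\R/2\pi\Z$, and $\nu$ for the uniform probability measure on $\T$. Running times count arithmetic operations on real numbers and oracle calls.

\subsection{Results from the Literature}

We use Markov's polynomial inequality, which says that $\max|Q'|\le(d^2/a)\max|Q|$ on $[-a,a]$ for polynomials $Q$ of degree at most $d$. We also use Gaussian hypercontractivity in the form $\E[g^4]\le81\,\E[g^2]^2$ for polynomials $g$ of degree at most two (see~\cite{OD14}). The following is a standard Gaussian integral.

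\begin{fact}\label{fact:bhatt}
Let $N,N'$ be Gaussians with inverse covariances $K,K'$ whose means differ by $\Delta$. Then
$$V(N,N')\le\int\sqrt{NN'}\le\frac{(\det K\det K')^{1/4}}{\det((K+K')/2)^{1/2}}.$$
If $K=K'$, then $\int\sqrt{NN'}=\exp(-\Delta^TK\Delta/8)$.
\end{fact}

\begin{fact}[Random Nets~\cite{HW87,BEHW89}]\label{fact:net}
Fix a distribution on a real vector space of dimension $D$, and let $0<\rho\le1/2$. With probability at least $9/10$, a sample of $O((D/\rho)\log(1/\rho))$ independent points meets every halfspace $\{\ell\le0\}$, with $\ell$ linear, that has probability at least $\rho$.
\end{fact}

\begin{fact}[Density Estimation~\cite{ABHLMP20}]\label{fact:density}
There is an estimator that, given $\wt O(kn^2/\eps^2)$ samples from a density within total variation distance $\alpha$ of a $k$-GMM $p$, returns with probability at least $9/10$ a density $\wh p$ with $\dtv(\wh p,p)\le O(\alpha)+\eps$.
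\end{fact}

\begin{fact}[Robust Learning of One Gaussian~\cite{DKKLMS16}]\label{fact:robust}
Given $\alpha$ and samples from a distribution within total variation distance $\alpha$ of a Gaussian $N$ on $\R^n$, one can find in time $\poly(n,1/\alpha,\log(1/\tau))$, with probability at least $1-\tau$, a Gaussian at distance $\wt O(\alpha)$ from $N$.
\end{fact}

\section{Stability of Gaussian Mixtures: From the Circle to High Dimensions}\label{sec:general}

This section establishes the inequality on which our sample upper bounds rest.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0$ such that any two Gaussian sums $p,q$ on $\R^n$ satisfy
$$2\dpar(p,q)\le C_0\big(\|p-q\|_1+\err(p)+\err(q)\big).$$
\end{theorem}

The claim is trivial if either list is empty, so assume that neither is. Write $p=\sum_iG_i$ and $q=\sum_jH_j$. Let $i(x)$ and $j(x)$ be the indices that maximize $G_i(x)$ and $H_j(x)$, and set
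$$r(x)=|p(x)-q(x)|+\big(p(x)-G_{i(x)}(x)\big)+\big(q(x)-H_{j(x)}(x)\big),\qquad\eta=\int r.$$
Thus $\eta=\|p-q\|_1+\err(p)+\err(q)$. The main step is to show that the Bayes classifier of $q$ does not split the components of $p$.

\begin{proposition}\label{prop:nosplit}
There is a map $\pi$ from the indices of $p$ to the indices of $q$ such that
$$\sum_i\int_{\{x:\,j(x)\ne\pi(i)\}}G_i=O(\eta).$$
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\pi$ be given by Proposition~\ref{prop:nosplit}, and let $\pi'$ be given by the same proposition with $p$ and $q$ exchanged. The set $\mathcal M=\{(i,j):\pi(i)=j,\ \pi'(j)=i\}$ is a partial matching.

Let $h(x)=\min(G_{i(x)}(x),H_{j(x)}(x))$. Then $p-h\le r$ and $q-h\le r$ pointwise, so
$$\|p\|_1+\|q\|_1-2\int h\le2\eta.$$
If $(i(x),j(x))\notin\mathcal M$, then $j(x)\ne\pi(i(x))$ or $i(x)\ne\pi'(j(x))$. By the choice of $\pi$ and $\pi'$, the integral of $h$ over such $x$ is $O(\eta)$. Therefore $\sum_{(i,j)\in\mathcal M}V(G_i,H_j)\ge\int h-O(\eta)$, and the theorem follows from~\eqref{eq:matching}.
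\end{proof}

\subsection{A Dichotomy on the Circle}

\begin{lemma}[Circle Lemma]\label{lem:circle}
Let $f_1,\dots,f_k$ be real trigonometric polynomials of degree at most two, and let $B\subseteq\T$ be measurable. Suppose that for every $\theta\notin B$:
\begin{itemize}
\item[(i)] some $j$ has $|f_j(\theta)|\le1$, and
\item[(ii)] no $j$ has $1<|f_j(\theta)|<2$.
\end{itemize}
Then either some $j$ has $|f_j|<2$ on all of $\T$, or $\nu(B)\ge\kappa:=1/3001$.
\end{lemma}

\begin{proof}
Assume that the first alternative fails. Fix $\theta\notin B$ and a polynomial $f=f_j$ with $|f(\theta)|\le1$. Let $L\in(0,2\pi)$ be the least number with $|f(\theta+L)|=2$, and let $I_\theta$ be the arc $[\theta,\theta+L]$. We claim that $\nu(B\cap I_\theta)\ge\nu(I_\theta)/600$.

Parametrize the second half of $I_\theta$ as $\theta+3L/4+t$ with $|t|\le L/4$, and put $u=\tan(t/2)$. Then $u$ ranges over $[-a,a]$, where $a=\tan(L/8)\in[L/8,1]$. In this variable $f=Q(u)/(1+u^2)^2$ for a polynomial $Q$ of degree at most four. Since $|f|\le2$ on $I_\theta$, we have $|Q|\le8$ on $[-a,a]$. Markov's polynomial inequality gives $|Q'|\le128/a$ there. Hence
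$$\Big|\frac{df}{dt}\Big|=\Big|\frac{Q'(u)}{2(1+u^2)}-2uf\Big|\le\frac{64}a+4\le\frac{68}a\le\frac{544}L.$$
It follows that $1<|f|<2$ on the open arc of length $L/600$ that ends at $\theta+L$. By (ii) this arc lies in $B$, which proves the claim.

The arcs $I_\theta$ cover $\T\setminus B$. By the Vitali covering lemma, there is a countable disjoint subfamily whose five-fold dilates still cover $\T\setminus B$. Summing the claim over this subfamily gives $1-\nu(B)\le3000\,\nu(B)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nosplit}}

Write $G_i=w_iN_i$. Call $x$ {\em typical for $i$} if $i(x)=i$ and $r(x)\le G_i(x)/10$. Let $b_i$ be the probability that a sample from $N_i$ is not typical for $i$. Then
\begin{equation}\label{eq:atypical}
\sum_iw_ib_i\le\err(p)+10\int r\le11\eta.
\end{equation}
If $x$ is typical for $i$, then $|H_{j(x)}(x)-G_i(x)|\le r(x)$, and $H_j(x)\le r(x)$ for every $j\ne j(x)$. Consequently
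\begin{equation}\label{eq:gap}
\Big|\ln\frac{H_{j(x)}(x)}{G_i(x)}\Big|\le1,\qquad\text{and}\qquad\ln\frac{H_j(x)}{G_i(x)}<-2\quad\text{for }j\ne j(x).
\end{equation}

Fix $i$, and let $N_i=N(\mu,\Sigma)$. Draw independent $U,U'\sim N(0,\Sigma)$ and define
$$X_\theta=\mu+U\cos\theta+U'\sin\theta.$$
For each $\theta$, the points $X_\theta$ and $X_{\theta+\pi/2}$ are independent samples from $N_i$. Let $B$ be the set of $\theta$ for which $X_\theta$ is not typical for $i$. Then $\E[\nu(B)]=b_i$, so $\pr[\nu(B)\ge\kappa]\le b_i/\kappa$.

Since $\ln(H_j/G_i)$ is a polynomial of degree at most two, $f_j(\theta)=\ln(H_j(X_\theta)/G_i(X_\theta))$ is a trigonometric polynomial of degree at most two. By~\eqref{eq:gap}, these functions and $B$ satisfy the hypotheses of Lemma~\ref{lem:circle}. If $\nu(B)<\kappa$, then some $j^*$ has $|f_{j^*}|<2$ everywhere. In that case~\eqref{eq:gap} forces $j(X_\theta)=j^*$ for all $\theta\notin B$. We conclude that
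$$\pr[j(X_0)\ne j(X_{\pi/2})]\le\pr[0\in B]+\pr[\pi/2\in B]+\pr[\nu(B)\ge\kappa]\le(2+1/\kappa)\,b_i.$$
The two labels on the left are independent. Hence there is a fixed index, which we take as $\pi(i)$, with $\pr_{X\sim N_i}[j(X)\ne\pi(i)]\le(2+1/\kappa)b_i$. Multiplying by $w_i$, summing over $i$ and using~\eqref{eq:atypical} proves the proposition. \qed

\section{Parameter Estimation for Separable Mixtures}\label{sec:separable}

For separable mixtures, the Bayes errors in Theorem~\ref{thm:general} can be dropped.

\begin{theorem}\label{thm:lipschitz}
There is an absolute constant $\beta_0>0$ such that any two $\beta_0$-separable Gaussian sums $p,q$ on $\R^n$ satisfy $\dpar(p,q)=O(\dtv(p,q))$.
\end{theorem}

We need to know that a set which is unlikely under two Gaussians also carries little of their difference.

\begin{lemma}\label{lem:difference}
Let $G=wN$ and $H=w'N'$ be weighted Gaussians, and let $E$ be a set with $N(E)\le\alpha$ and $N'(E)\le\alpha$. Then $\int_E|G-H|\le1152\sqrt\alpha\,\|G-H\|_1$.
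\end{lemma}

\begin{proof}
Let $g=\ln(G/H)$, a polynomial of degree at most two, and let $\bar g=\min(1,|g|)$. Since $|G-H|=\max(G,H)(1-e^{-|g|})$, we have
\begin{equation}\label{eq:sandwich}
\tfrac12\max(G,H)\,\bar g\le|G-H|\le(G+H)\,\bar g.
\end{equation}
Let $\sigma^2=\E_N[g^2]$. By Cauchy--Schwarz, $\E_N[\bar g\,\mathbf 1_E]\le\sqrt\alpha\min(1,\sigma)$. By hypercontractivity and the Paley--Zygmund inequality, $|g|\ge\sigma/2$ with probability at least $(3/4)^2/81=1/144$ under $N$. So $\E_N[\bar g]\ge\min(1,\sigma)/288$. Together with~\eqref{eq:sandwich} this gives
$$\int_EG\bar g\le288\sqrt\alpha\int G\bar g\le576\sqrt\alpha\,\|G-H\|_1.$$
The same bound holds for $H$. Add the two and apply~\eqref{eq:sandwich} once more.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lipschitz}}

Fix $\tau>0$ with $1152\sqrt{3\tau}\le1/4$. Let $\beta_0=\tau/(12C_0)$, where $C_0\ge1$ is the constant of Theorem~\ref{thm:general}. Write $G_i=w_iN_i$ and $H_j=w_j'N_j'$, and let $(S_i)$ and $(S_j')$ be the sets that witness separability.

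Call $(i,j)$ a {\em pair} if $\dtv(N_i,N_j')\le\tau$. Two components of the same sum are at distance at least $1-2\beta_0>2\tau$, so the pairs form a partial matching $\mathcal M$. Let $p_0$ and $q_0$ be the sums of the unpaired components, and set
$$W=\|p_0\|_1+\|q_0\|_1,\qquad D=\sum_{(i,j)\in\mathcal M}\|G_i-H_j\|_1.$$
Since $2\dpar(p,q)\le D+W$, it is enough to show that both $D$ and $W$ are $O(\|p-q\|_1)$.

\paragraph{Paired Components.}
For $(i,j)\in\mathcal M$ let $\Omega_{ij}=S_i\cap S_j'$. These sets are disjoint. The complement of $\Omega_{ij}$ has probability at most $2\beta_0+\tau\le3\tau$ under both $N_i$ and $N_j'$. By Lemma~\ref{lem:difference}, at least three quarters of $\|G_i-H_j\|_1$ lies in $\Omega_{ij}$, and at most one quarter lies outside it.

The union of the sets $\Omega_{ij}$ avoids the witness set of every unpaired component. So $p_0+q_0$ has mass at most $\beta_0W$ on this union. Applying the triangle inequality on each $\Omega_{ij}$, we get
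$$\|p-q\|_1\ge\sum_{(i,j)\in\mathcal M}\int_{\Omega_{ij}}|p-q|\ge\tfrac34D-\tfrac14D-\beta_0W.$$
That is,
\begin{equation}\label{eq:D}
D\le2\|p-q\|_1+2\beta_0W.
\end{equation}

\paragraph{Unpaired Components.}
If $G_i$ and $H_j$ are unpaired, then~\eqref{eq:shape} gives $\|G_i-H_j\|_1\ge\tau(w_i+w_j')/2$. A component matched with the zero function costs its whole weight. Hence $2\dpar(p_0,q_0)\ge\tau W/2$.

On the other hand, $\err(p_0)+\err(q_0)\le\beta_0W$. By~\eqref{eq:D} we also have
$$\|p_0-q_0\|_1\le\|p-q\|_1+D\le3\|p-q\|_1+2\beta_0W.$$
Theorem~\ref{thm:general}, applied to $p_0$ and $q_0$, now yields
$$\tau W/2\le3C_0\|p-q\|_1+3C_0\beta_0W=3C_0\|p-q\|_1+\tau W/4.$$
Thus $W=O(\|p-q\|_1)$, and~\eqref{eq:D} gives the same bound for $D$. \qed

\subsection{Sample Complexity Upper Bounds}

\begin{corollary}\label{cor:samples}
Suppose we are given $\wt O(kn^2/\eps^2)$ samples from a density within total variation distance $\alpha$ of a $k$-GMM $p$. Each of the following can be achieved with probability at least $9/10$.
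\begin{itemize}
\item[(i)] If $p$ is $\beta_0$-separable, we can find a $k$-GMM $q$ with $\dpar(p,q)\le O(\alpha)+\eps$.
\item[(ii)] For arbitrary $p$, we can find a $k$-GMM $q$ with $\dpar(p,q)+\err(q)\le O(\err(p)+\alpha)+\eps$. After renaming the labels, the Bayes classifier of $q$ errs on samples from $p$ with at most this probability.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\wh p$ be the estimate of Fact~\ref{fact:density}. For (i), choose a $\beta_0$-separable $k$-GMM $q$ that minimizes $\dtv(q,\wh p)$ up to $\eps$. Since $p$ is a candidate, $\dtv(p,q)\le2\dtv(p,\wh p)+\eps$. Now apply Theorem~\ref{thm:lipschitz}.

For (ii), choose a $k$-GMM $q$ that minimizes $\dtv(q,\wh p)+\err(q)$ up to $\eps$. Then
$$\dtv(p,q)+\err(q)\le2\dtv(p,\wh p)+\err(p)+\eps,$$
and we apply Theorem~\ref{thm:general}. Labeled samples from $p$ and $q$ are at total variation distance $\dpar(p,q)$ after renaming. So a classifier with error $\err(q)$ on $q$ has error at most $\err(q)+\dpar(p,q)$ on $p$. In both parts we finish by rescaling $\eps$ by a constant.
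\end{proof}

\section{Sample Complexity Lower Bound Above the Threshold}\label{sec:lower}

We now show that a single Gaussian can be imitated, to very high accuracy, by a mixture whose overlaps are only slightly larger than $1/k$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $k\ge C$ and $C\sqrt{\log\log k/\log k}\le\gamma\le1/2$. Then there is a $k$-GMM $q$ in dimension $n=O(1/\gamma)$ such that:
\begin{itemize}
\item[(i)] any two components of $q$ have overlap at most $k^{-1+\gamma}$, and each has overlap at most $k^{-1+\gamma}$ with $N(0,I)$;
\item[(ii)] $\dtv(q,N(0,I))\le\exp(-k^{c\gamma^2})$.
\end{itemize}
Consequently, an estimator that achieves parameter error $1/3$ with probability $2/3$, on all $k$-GMMs in $\R^n$ with pairwise overlaps at most $k^{-1+\gamma}$, needs at least $\exp(k^{c\gamma^2})/3$ samples.
\end{theorem}

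When $\gamma$ is a large enough constant multiple of $\sqrt{\log\log k/\log k}$, this bound is super-polynomial in $k$. We deduce the theorem from a construction with two integer parameters.

\begin{proposition}\label{prop:construction}
There is an absolute constant $s_0$ such that, for all integers $s\ge s_0$ and $R\ge s^5$, there is a mixture $q$ of at most $R^{s^2+15s}$ Gaussians in $\R^{4s}$ with $\dtv(q,N(0,I))\le e^{-R}$. Its components have overlap at most $R^{-s^2+14s}$ with one another and with $N(0,I)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $s=\max(s_0,\lceil30/\gamma\rceil)$ and $R=\lfloor k^{1/(s^2+15s)}\rfloor$. If $C$ is large enough, the lower bound on $\gamma$ ensures that $R\ge s^5$, and then $R\ge k^{c\gamma^2}$. The mixture of Proposition~\ref{prop:construction} has at most $k$ components and satisfies (ii).

Since $(1+1/R)^{s^2+15s}\le e$, we have $k\le(R+1)^{s^2+15s}\le R^{s^2+16s}$. So the overlaps are at most $R^{30s}/k\le k^{30/s-1}\le k^{-1+\gamma}$, which is (i).

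By (i) and~\eqref{eq:matching}, $\dpar(q,N(0,I))\ge1-k^{-1/2}>2/3$. An estimator as in the statement therefore distinguishes $q$ from $N(0,I)$ with advantage $1/3$. With $m$ samples, the advantage of any test is at most $m\,\dtv(q,N(0,I))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:construction}}

For $s_0$ large, the assumption $R\ge s^5$ implies $6s\le R^{1/4}$ and $R^{2s^2}\le e^{R/16}$. We use both inequalities freely. Set
$$n=4s,\qquad\Lambda=R^s,\qquad\lambda=\Lambda/\sqrt R.$$
Let $\varphi$ be the density of $N(0,I_n)$, and let $\psi$ be the density of $N(0,I_s/R)$.

\paragraph{Periodic Families.}
Consider $s\times n$ matrices $A=[\,I_s\mid A'\,]$ with $A'\in\{1,\dots,R\}^{s\times3s}$. Each of them satisfies
\begin{equation}\label{eq:A}
I\preceq AA^T\preceq4s^2R^2I.
\end{equation}
For $b\in[0,1)^s$ and $z\in\Z^s$, define
$$F_{A,b,z}(x)=\varphi(x)\,\psi(\lambda Ax-b-z).$$
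This is a weighted Gaussian. Its inverse covariance is $K_A=I+\Lambda^2A^TA$, and its mean is $R\lambda K_A^{-1}A^T(b+z)$. By Poisson summation, for $y\in\R^n$,
$$\sum_{z\in\Z^s}\psi(Ay-b-z)=\sum_{m\in\Z^s}e^{-2\pi^2\|m\|_2^2/R}\,e^{2\pi\mathrm i\,m\cdot(Ay-b)}.$$
Let $T_{A,b}(y)$ be the part of the right-hand side with $0<\|m\|_\infty\le R$. The terms with $\|m\|_\infty>R$ have total absolute value at most
$$e^{-\pi^2R}\Big(\sum_{t\in\Z}e^{-\pi^2t^2/R}\Big)^s\le e^{-\pi^2R}R^s\le e^{-2R}.$$
Therefore, for all $x$,
\begin{equation}\label{eq:poisson}
\Big|\sum_{z\in\Z^s}F_{A,b,z}(x)-\varphi(x)\big(1+T_{A,b}(\lambda x)\big)\Big|\le e^{-2R}\varphi(x).
\end{equation}

The next lemma finds nearly transversal families whose oscillating parts cancel. It does not involve $\Lambda$.

\begin{lemma}\label{lem:cancel}
Let $M=R^{12s}$. There are $(A_1,b_1),\dots,(A_M,b_M)$ as above, and $\alpha_1,\dots,\alpha_M\ge0$ summing to $1$, such that:
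\begin{itemize}
\item[(i)] $\sum_j\alpha_jT_{A_j,b_j}$ is identically zero;
\item[(ii)] for $j\ne l$, the $2s\times n$ matrix obtained by stacking $A_j$ and $A_l$ has rank at least $2s-12$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose all the $A_j'$ and $b_j$ independently and uniformly at random.

Every $T_{A,b}$ belongs to the space $\mathcal V$ of real trigonometric polynomials in $y$ with frequencies in $\{-sR^2,\dots,sR^2\}^n$. This space has dimension $(2sR^2+1)^{4s}\le R^{9s}$. Fix a linear functional $\ell$ on $\mathcal V$ and a matrix $A$. Then $f(b)=\ell(T_{A,b})$ is a real trigonometric polynomial on $[0,1)^s$ with at most $(2R+1)^s$ terms and no constant term. Each of its coefficients is at most $\|f\|_1$ in absolute value, and $\|f\|_1=2\int f_-$ because $\int f=0$. Hence
$$\|f\|_\infty\le(2R+1)^s\|f\|_1\le2(2R+1)^s\,\pr_b[f(b)\le0]\,\|f\|_\infty.$$
It follows that $\pr_b[f(b)\le0]\ge R^{-2s}$, and this also holds if $f\equiv0$.

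So every halfspace $\{\ell\le0\}$ contains the random element $T_{A,b}$ with probability at least $R^{-2s}$. Fact~\ref{fact:net} asks for $O(R^{11s}s\log R)\le M$ points. Thus, with probability at least $9/10$, no linear functional is positive on all of the $T_{A_j,b_j}$. By the separation theorem, $0$ then lies in their convex hull, which is (i).

The stacked matrix in (ii) has rank $s+\mathrm{rank}(A_j'-A_l')$. Condition on $A_l'$ and reveal the rows of $A_j'$ one at a time. An affine subspace of dimension at most $s$ contains at most $R^s$ of the $R^{3s}$ possible rows. So each row of $A_j'-A_l'$ lies in the span of the earlier rows with conditional probability at most $R^{-2s}$. The probability that this happens for $13$ or more rows is at most $2^sR^{-26s}$. A union bound over at most $R^{24s}$ pairs shows that (ii) fails with probability less than $1/10$.
\end{proof}

Fix the families given by Lemma~\ref{lem:cancel}, and discard those with $\alpha_j=0$. Let $Z=R^{s+2}$, and define
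$$\wt q=\sum_j\alpha_j\sum_{\|z\|_\infty\le Z}F_{A_j,b_j,z},\qquad q=\wt q/\|\wt q\|_1.$$
The number of components is at most $M(2Z+1)^s\le R^{s^2+15s}$. Two lemmas give the remaining properties.

\begin{lemma}\label{lem:close}
We have $\dtv(q,\varphi)\le e^{-R}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:poisson} and Lemma~\ref{lem:cancel}(i), the sum defining $\wt q$, extended to all $z\in\Z^s$, is within $e^{-2R}$ of $\varphi$ in $L_1$. It remains to bound the omitted terms.

The mass of $F_{A,b,z}$ equals the density of $N(0,\Gamma)$ at $b+z$, where $\Gamma=\lambda^2AA^T+I/R$. By~\eqref{eq:A}, $I\preceq\Gamma\preceq R^{2s+2}I$. So this mass is at most $\exp(-\|b+z\|_2^2/(2R^{2s+2}))$. If $\|z\|_\infty>Z$, then $\|b+z\|_2\ge Z$. The omitted mass in each family is therefore at most
$$e^{-R^2/4}\sum_{z\in\Z^s}\exp\Big(-\frac{\|b+z\|_2^2}{4R^{2s+2}}\Big)\le e^{-R^2/4}\big(1+2\sqrt\pi R^{s+1}\big)^s\le e^{-2R}.$$
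Thus $\|\wt q-\varphi\|_1\le2e^{-2R}$, and normalizing at most doubles this distance.
\end{proof}

\begin{lemma}\label{lem:overlaps}
The components of $q$ have overlap at most $R^{-s^2+14s}$ with one another and with $\varphi$.
\end{lemma}

\begin{proof}
We have $AK_A^{-1}A^T=AA^T(I+\Lambda^2AA^T)^{-1}$, so~\eqref{eq:A} gives
\begin{equation}\label{eq:thin}
\tfrac12\Lambda^{-2}I\preceq AK_A^{-1}A^T\preceq\Lambda^{-2}I.
\end{equation}

{\em Two components of one family.} Their means differ by $\Delta=R\lambda K_A^{-1}A^Tu$ for a nonzero $u\in\Z^s$. By~\eqref{eq:thin},
$$\Delta^TK_A\Delta=R\Lambda^2\,u^TAK_A^{-1}A^Tu\ge R/2.$$
Fact~\ref{fact:bhatt} bounds the overlap by $e^{-R/16}\le R^{-2s^2}$.

{\em Components of different families $j\ne l$.} By~\eqref{eq:A}, both $\det K_{A_j}$ and $\det K_{A_l}$ are at most $(3sR\Lambda)^{2s}$. Let $Y$ be the stacked matrix of Lemma~\ref{lem:cancel}(ii), and let $d\ge2s-12$ be its rank. Then $(K_{A_j}+K_{A_l})/2=I+(\Lambda^2/2)Y^TY$. The product of the $d$ nonzero eigenvalues of $Y^TY$ is, up to sign, a coefficient of the characteristic polynomial of an integer matrix. It is therefore at least $1$, and
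$$\det\big((K_{A_j}+K_{A_l})/2\big)^{1/2}\ge(\Lambda^2/2)^{d/2}\ge2^{-s}\Lambda^{2s-12}.$$
Fact~\ref{fact:bhatt} bounds the overlap by $(6sR)^s\Lambda^{12-s}\le R^{-s^2+14s}$.

{\em A component and $\varphi$.} Let $\mu$ be the mean of the component, and let $E=\{x:\|A(x-\mu)\|_\infty\le\sqrt R/\Lambda\}$. By~\eqref{eq:thin}, the component gives $E^c$ probability at most $2se^{-R/2}$. Under $\varphi$, the vector $Ax$ has density at most $(2\pi)^{-s/2}$, so $\varphi(E)\le(\sqrt R/\Lambda)^s=R^{-s^2+s/2}$. The overlap is at most the sum of these two probabilities.
\end{proof}

Lemmas~\ref{lem:close} and~\ref{lem:overlaps} together prove Proposition~\ref{prop:construction}. \qed

\begin{remark}
Small weights are not the source of the lower bound. Let $u$ be the uniform mixture of $N(0,I)$ and the components of $q$. The mixtures $(u+q)/2$ and $(u+N(0,I))/2$ have the same components, all with weight at least $1/(2k+2)$. They are within distance $\exp(-k^{c\gamma^2})$, yet the weights that they give to $N(0,I)$ differ by $1/2$.
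\end{remark}

\begin{remark}\label{rem:pancakes}
The constant-factor inequality fails as soon as the overlap is $t/k$ with $t$ large. For $1\le t\le k$, let $\sigma=t/(2k)$, and let $q$ be the uniform mixture of the Gaussians $N(0,I-(1-\sigma^2)e_ie_i^T)$ in $\R^k$. By Fact~\ref{fact:bhatt}, the pairwise overlaps are at most $2\sigma=t/k$. Under $N(0,I)$, the $k$ likelihood ratios are independent, with mean $1$ and second moment $1/(\sigma\sqrt{2-\sigma^2})\le1/\sigma$. Their average has variance at most $2/t$. Hence $\dtv(q,N(0,I))\le1/\sqrt t$, while $\dpar(q,N(0,I))\ge1-1/k$.
\end{remark}

\section{An Efficient Reduction to Improper Density Estimation}\label{sec:reduction}

In this section we use the Circle Lemma to analyze an algorithm.

\begin{theorem}\label{thm:reduction}
There are an absolute constant $C$ and an algorithm with the following guarantee. The algorithm receives $k$, a number $0<\delta\le1/2$, samples from a $k$-GMM $p$ on $\R^n$, and an evaluation oracle for a probability density $\wh p$ with $\dtv(p,\wh p)+\err(p)\le(\delta/k)^C$. It runs in time $\poly(n,k,1/\delta)$. With probability at least $9/10$, it outputs a $k$-GMM $q$ with $\dpar(p,q)\le\delta$.
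\end{theorem}

The algorithm is built on a test for triples of samples.

\begin{proposition}\label{prop:test}
Suppose that $\|p-\wh p\|_1+\err(p)\le\eta\le1/2$. There is a randomized test that takes three independent samples from $p$ and decides whether all three came from the same component. It uses $O(\log(1/\eta))$ evaluations of $\wh p$ and time $O(n\log(1/\eta))$. Its error probability, over the samples and its own coins, is $O(\eta)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\eta=2(\delta/k)^C$ and $m=\lceil\eta^{-1/4}\rceil$. The algorithm proceeds as follows.
\begin{enumerate}
\item Draw $m$ samples, called anchors, and test every triple of them. Join two anchors if they lie in a common accepted triple. Call the connected components of size at least three {\em groups}, and choose two representatives in each group.
\item Classify a fresh sample into the first group whose representatives form an accepted triple with it. If there is no such group, discard the sample.
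\item Estimate the probability of each class to within $\delta/(100k)$. Drop the classes whose estimate is below $\delta/(10k)$.
\item Run the algorithm of Fact~\ref{fact:robust} on fresh samples from each remaining class. Output the resulting Gaussians with their estimated weights, normalized to sum to one.
\end{enumerate}

Consider the anchors together with one fresh sample. With probability $1-O(m^3\eta)$, the test is correct on all triples among these $m+1$ points. In that case the groups correspond to the components that have at least three anchors. The fresh sample is then classified correctly unless its component has at most two anchors. By exchangeability, the latter event has probability at most $3k/(m+1)$. By Markov's inequality, with probability at least $19/20$ over Step 1, the groups correspond to distinct components and the classifier of Step 2 has error at most $\xi=O(k\eta^{1/4})$. Assume this from now on.

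Let $\wt G_i$ be the sub-probability density of the samples classified into the group of component $i$, with $\wt G_i=0$ if there is no such group. Then $\sum_i\|\wt G_i-G_i\|_1\le2\xi$. For $C$ large, a component that has no group or is dropped has weight at most $\delta/(5k)$. A component that is kept has weight $w_i\ge\delta/(20k)$. By~\eqref{eq:shape}, the distribution of its class is within distance $40k\xi/\delta$ of $N_i$. Fact~\ref{fact:robust} therefore returns a Gaussian within distance $\delta/10$ of $N_i$.

Before normalization, the total $L_1$ error of the components is at most $\delta/5+\delta/50+\delta/5\le\delta/2$. The three terms account for the missing components, the weights and the shapes. Normalization at most doubles this error. Polynomially many samples make Steps 3 and 4 succeed with probability at least $19/20$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

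For $\bx=(x_1,x_2,x_3)\in(\R^n)^3$ and a triple of indices $J=(j_1,j_2,j_3)$, let
$$P(\bx)=\prod_tp(x_t),\qquad\wh P(\bx)=\prod_t\wh p(x_t),\qquad G_J(\bx)=\prod_tG_{j_t}(x_t).$$
The three samples and their labels $(J,\bx)$ have joint density $G_J(\bx)$. Call $J$ {\em constant} if $j_1=j_2=j_3$.

Let $O_\theta$ be the rotation of $\R^3$ by the angle $\theta$ about the axis $(1,1,1)$. It acts on triples by $(O_\theta\bx)_t=\sum_l(O_\theta)_{tl}\,x_l$. We use four properties of this action.
\begin{itemize}
\item[(a)] It preserves Lebesgue measure.
\item[(b)] For every $J$ and $\bx$, the function $\ln G_J(O_\theta\bx)$ is a trigonometric polynomial in $\theta$ of degree at most two.
\item[(c)] If $J$ is constant, then $G_J(O_\theta\bx)=G_J(\bx)$. Indeed, $O_\theta$ is orthogonal and fixes $(1,1,1)$, so it preserves $\sum_t(x_t-\mu)^T\Sigma^{-1}(x_t-\mu)$.
\item[(d)] $O_{2\pi/3}$ permutes the three points cyclically.
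\end{itemize}

\paragraph{The Test.}
Call an angle $\theta$ {\em steady} for $\bx$ if $\wh P(\bx)/2\le\wh P(O_\theta\bx)\le2\wh P(\bx)$. Let $u(\bx)$ be the $\nu$-measure of the angles that are not steady. The test estimates $u(\bx)$ from $O(\log(1/\eta))$ random angles, and accepts if the estimate is at most $3\kappa/8$, where $\kappa$ is the constant of Lemma~\ref{lem:circle}. Except with probability $\eta$, it accepts when $u(\bx)\le\kappa/4$ and rejects when $u(\bx)>\kappa/2$.

\paragraph{Typical Triples.}
Let $J(\bx)$ be the index that maximizes $G_J(\bx)$, and let $r=|P-\wh P|+(P-\max_JG_J)$. Since $\int\max_JG_J=(1-\err(p))^3$, we have $\int r\le3\eta$. Call $\bx$ {\em typical} if $r(\bx)\le\wh P(\bx)/20$. The set $E$ of atypical triples has $\wh P(E)\le60\eta$ and $P(E)\le63\eta$. A typical $\bx$ satisfies $\wh P(\bx)>0$ and
\begin{equation}\label{eq:typical}
0.95\le\frac{G_{J(\bx)}(\bx)}{\wh P(\bx)}\le1.05,\qquad\frac{G_J(\bx)}{\wh P(\bx)}\le0.05\quad\text{for }J\ne J(\bx).
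\end{equation}
Call a labeled triple $(J,\bx)$ {\em clean} if $\bx$ is typical and $J=J(\bx)$. The random labeled triple is clean except with probability $66\eta$. The proposition now follows from two lemmas.

\begin{lemma}[Completeness]
The probability that $J$ is constant and $u(\bx)>\kappa/4$ is $O(\eta)$.
\end{lemma}

\begin{proof}
Suppose that $J$ is constant and that both $(J,\bx)$ and $(J,O_\theta\bx)$ are clean. Then $\theta$ is steady for $\bx$, by (c) and~\eqref{eq:typical}. By (a) and (c), for constant $J$ the map $O_\theta$ preserves the measure $G_J$. Hence $\E[u(\bx)\,\mathbf 1\{J\text{ is constant}\}]\le132\eta$, and Markov's inequality gives the lemma.
\end{proof}

\begin{lemma}[Soundness]
The probability that $J$ is not constant and $u(\bx)\le\kappa/2$ is $O(\eta)$.
\end{lemma}

\begin{proof}
It is enough to consider clean labeled triples. Let $S$ be the set of typical $\bx$ for which $J(\bx)$ is not constant and $u(\bx)\le\kappa/2$. By~\eqref{eq:typical}, it suffices to show that $\wh P(S)=O(\eta)$.

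Fix $\bx\in S$. For every triple of indices $L$, let $f_L(\theta)=\ln(G_L(O_\theta\bx)/\wh P(\bx))$. Let $B$ be the set of angles $\theta$ that are not steady or have $O_\theta\bx\in E$. If $\theta\notin B$, then~\eqref{eq:typical}, applied at $O_\theta\bx$, shows that one of the numbers $e^{f_L(\theta)}$ lies in $[0.475,2.1]$ and all the others are at most $0.1$. Together with (b), this verifies the hypotheses of Lemma~\ref{lem:circle}.

Suppose that some $L$ has $|f_L|<2$ on all of $\T$. Taking $\theta=0$ and using~\eqref{eq:typical} gives $L=J(\bx)$, so $L$ is not constant. By (d), $G_L(O_{2\pi/3}\bx)=G_{L'}(\bx)$ for a cyclic shift $L'\ne L$. Then~\eqref{eq:typical} gives $f_L(2\pi/3)\le\ln0.05<-2$, a contradiction.

Hence $\nu(B)\ge\kappa$. Since $u(\bx)\le\kappa/2$, the steady angles with $O_\theta\bx\in E$ have measure at least $\kappa/2$. This implies that
$$\wh P(\bx)\le\frac4\kappa\int_\T(\wh P\,\mathbf 1_E)(O_\theta\bx)\,d\nu(\theta).$$
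Integrating over $\bx\in S$ and using (a), we obtain $\wh P(S)\le(4/\kappa)\,\wh P(E)=O(\eta)$.
\end{proof}

\begin{thebibliography}{DKKLMS16}

\bibitem[ABGRV14]{ABGRV14} J.~Anderson, M.~Belkin, N.~Goyal, L.~Rademacher, and J.~Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. In {\em COLT}, 2014.

\bibitem[ABHLMP20]{ABHLMP20} H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian, and Y.~Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. {\em Journal of the ACM}, 67(6), 2020.

\bibitem[BDJKKV22]{BDJKKV22} A.~Bakshi, I.~Diakonikolas, H.~Jia, D.~M. Kane, P.~K. Kothari, and S.~Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. In {\em STOC}, 2022.

\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. {\em Journal of the ACM}, 36(4), 1989.

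\bibitem[BK20]{BK20} A.~Bakshi and P.~K. Kothari. Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970, 2020.

\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. In {\em STOC}, 2021.

\bibitem[DHKK20]{DHKK20} I.~Diakonikolas, S.~B. Hopkins, D.~M. Kane, and S.~Karmalkar. Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417, 2020.

\bibitem[DKKLMS16]{DKKLMS16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. In {\em FOCS}, 2016.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In {\em FOCS}, 2017. Full version: arXiv:1611.03473.

\bibitem[HLO23]{HLO23} S.~Hayakawa, T.~Lyons, and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. {\em Probability Theory and Related Fields}, 185, 2023.

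\bibitem[HP15]{HP15} M.~Hardt and E.~Price. Tight bounds for learning a mixture of two Gaussians. In {\em STOC}, 2015.

\bibitem[HW87]{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. {\em Discrete \& Computational Geometry}, 2, 1987.

\bibitem[Kac39]{Kac39} M.~Kac. On a characterization of the normal distribution. {\em American Journal of Mathematics}, 61, 1939.

\bibitem[Kan11]{Kan11} D.~M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. {\em Computational Complexity}, 20, 2011.

\bibitem[KC20]{KC20} J.~Kwon and C.~Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. In {\em COLT}, 2020.

\bibitem[LM21]{LM21} A.~Liu and A.~Moitra. Settling the robust learnability of mixtures of Gaussians. In {\em STOC}, 2021.

\bibitem[MV10]{MV10} A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. In {\em FOCS}, 2010.

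\bibitem[NLRH26]{NLRH26} H.~Nguyen, D.~Le, A.~Rinaldo, and N.~Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

\bibitem[O'D14]{OD14} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In {\em Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem[RBO22]{RBO22} E.~Romanov, T.~Bendory, and O.~Ordentlich. On the role of channel capacity in learning Gaussian mixture models. In {\em COLT}, 2022.

\bibitem[RV17]{RV17} O.~Regev and A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians. In {\em FOCS}, 2017.

\end{thebibliography}

\end{document}
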